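# One task identifies noisy latents, but efficient identification needs polynomially many

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many supervised tasks are needed to undo an unknown nonlinear mixing of $d$ independent latent variables? Ahuja, Mahajan, Syrgkanis and Mitliagkas showed that $d$ linear tasks suffice and sought to use fewer. Their model leaves little room for this, and we give a counterexample to their single-task theorem. The answer changes if each latent is perturbed by Gaussian noise, however small, before it is mixed. We prove that one regression task then identifies an arbitrary continuous invertible mixing if and only if at most one latent is Gaussian. Our main result gives the statistical price of using few tasks. With $k=d^\alpha$ random tasks, where $1/m<\alpha<1/(m-1)$, the squared Hellinger distance from the truth to the nearest entangled representation has order $\min\{1,k^{m+1}/d^m\}$. In particular, polynomially many samples suffice to rule out an entangled representation when $k=d^{\Omega(1)}$, and do not suffice when $k=d^{o(1)}$.

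## 1 Introduction

Independence alone does not determine the latent variables behind a nonlinear mixture (Hyvärinen and Pajunen, 1999). Ahuja et al. (2022) studied whether labels caused by the latents can supply the missing information. In their model the input is $X=g(Z)$ and the labels of $k$ tasks are $Y=\Gamma Z+N$. They proved that independence-constrained empirical risk minimization (IC-ERM) recovers $d$ non-Gaussian latents when $k=d$. They also stated a guarantee for $k=1$, under polynomial conditions on the log-density and the log-Jacobian. We ask how small $k$ can be, in two senses.

- **With unlimited data.** If the label law depends on the input through only $k\le d-2$ smooth functions, the latents can be rearranged along their level sets without changing the data. But suppose the input shows each factor with a small error, while the label is caused by the factor itself. The spread and skewness of the label then vary with the input. How much does this reveal?
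- **With finitely many samples.** A label that sums many independent factors is nearly Gaussian, so the information in its shape is weak. How fast does the required sample size grow as tasks are removed?

**Contributions.** We study the model $X=g(Z+W)$, $Y=\Gamma Z+N$. The original model is the case $W=0$.

- For Gaussian $W$ with any positive variances, one task identifies $g^{-1}$ up to permutation, scaling and shift exactly when at most one latent is Gaussian (Theorem 1). The mixing can be any homeomorphism, and all distributions are unknown. For bounded latents and smooth mixing, any positive analytic noise density gives componentwise identification (Theorem 2).
- We determine the trade-off between tasks and samples up to constant factors (Theorem 3). The lower bound applies to every learner, even one that knows $\Gamma$ and all distributions. IC-ERM with the log loss attains it, up to the logarithm of the size of the hypothesis class, without knowing $\Gamma$.
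- We show that the noise is needed and that the square loss cannot exploit it. We also show that Theorem 2 of Ahuja et al. fails as stated (Proposition 1). Their results for $k=d$ are not affected.

## 2 Related work

**Identification from tasks.** Lachapelle et al. (2023), Fumero et al. (2023) and Park et al. (2026) use rich families of sparse tasks. Vafidis et al. (2024) require at least as many tasks as latent dimensions. Zhou and Klindt (2026) go below $d$ by assuming sparse latent vectors. Labels can sometimes be avoided by restricting the mixing, for example to conformal maps (Buchholz et al., 2022), or to analytic maps when the densities have kinks (Manring and Huang, 2026). We assume neither sparsity nor a rigid class of mixings.

**Noisy views.** The closest work is Gresele et al. (2019), and the idea that noise placed before the mixing aids identification is theirs. Their second view is an invertible function of all $d$ sources, and they assume that the views are "sufficiently distinct". In Theorem 1 the second view is one number, and the condition is necessary and sufficient. Our proof of Theorem 2 uses the mixed-derivative argument of Hyvärinen et al. (2019). Detecting non-Gaussianity through the zeros of an entire function follows Hudson (1974).

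**Moments and sample size.** In weak-signal problems, the first unmatched moment often governs the sample size (Bandeira et al., 2020; Balanov et al., 2026). Here the signal-to-noise ratio is fixed and the label dimension grows, so we need comparisons that are uniform in the dimension. We know of no earlier sharp trade-off between tasks and samples for $k<d$ under general mixing.

## 3 Problem Setup

### 3.1 Data generation process

**Assumption 1.** The data are generated by
$$S\leftarrow Z+W,\qquad X\leftarrow g(S),\qquad Y\leftarrow\Gamma Z+N.$$
The scalars $Z_1,\dots,Z_d,W_1,\dots,W_d$ and the vector $N\in\mathbb R^k$ are mutually independent, and no $Z_i$ is constant. The map $g$ is a homeomorphism of $\mathbb R^d$. The matrix $\Gamma\in\mathbb R^{k\times d}$ has no zero column.

As in Ahuja et al., the target is $g^{-1}$. It returns the noisy latents $S$, which carry all the information that $X$ has about $Z$.

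### 3.2 Identifiability

Two models are *equivalent* if they generate the same law of $(X,Y)$. We mark the second with tildes and compare $\tilde S=\tilde g^{-1}(X)$ with $S=g^{-1}(X)$. We first record what cannot be done. The proof, in Appendix A, uses divergence-free flows as in Buchholz et al. (2022).

**Proposition 1.**

(a) *Let $S$ have a density that is smooth and positive on some open set, and let $F:\mathbb R^d\to\mathbb R^{d-2}$ be smooth. There is a smooth diffeomorphism $h$ with $h(S)\overset{d}{=}S$ and $F\circ h=F$ that is not a permutation composed with a componentwise map.*

(b) *Let $d\ge5$, let $p\ge3$ be odd, and let $U_1,\dots,U_d$ be i.i.d. with density proportional to $e^{u^p}$ on $(-L,L)$. There is an analytic bijection $h$ of $\mathbb R^d$, not a permutation, with $\det Dh=1$, $h(U)\overset{d}{=}U$ and $\sum_ih_i(u)=\sum_iu_i$.*

In (a), replacing $g$ by $g\circ h^{-1}$ changes neither the law of $X$ nor the value of $F$ at any input. Taking $F(s)=\Gamma s$ shows that $d-2$ tasks fail when $W=0$. With Gaussian $W$ and one task, let $F$ list conditional cumulants of the label. Then its first $d-2$ conditional moments do not suffice. For $d\ge3$ this rules out the square loss.

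Part (b) contradicts Theorem 2 of Ahuja et al. Take the identity as the mixing, $\{\mathrm{id},h\}$ as the hypothesis class, $p$ large and $L=2p^2$. Their hypotheses hold, and $h$ is optimal. Their proof chooses $p$ in terms of a number $c<1$ that in fact depends on the point considered.

## 4 Identification from a single task

### 4.1 Identification when the noise is Gaussian

**Theorem 1.** *Consider models that satisfy Assumption 1 with $k=1$ and $W_i\sim\mathcal N(0,\sigma_i^2)$ for some $\sigma_i>0$. If at most one $Z_i$ is Gaussian, then every equivalent model satisfies*
$$\tilde S_{\pi(i)}=\lambda_iS_i+c_i\qquad(i=1,\dots,d)$$
*for a permutation $\pi$ and constants $\lambda_i\ne0$ and $c_i$. If two of the $Z_i$ are Gaussian, some equivalent model violates this conclusion.*

This is the condition for linear ICA (Comon, 1994). The latents need no densities or moments. The two models may differ in their latent laws, noise variances, task coefficients and label noise. The positive statement extends to any $k$ by taking a generic linear combination of the labels.

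**Proof sketch.** Given $S$, the characteristic function of $\Gamma Z$ is a product of $d$ entire functions. The $i$-th factor has complex zeros exactly when $Z_i$ is not Gaussian, and changing $S_i$ translates those zeros at constant speed. The positions of the zeros therefore display the latents. Appendix B gives the proof.

### 4.2 Identification when the latents are bounded

**Theorem 2.** *Consider models that satisfy Assumption 1 with $k=1$, in which each $Z_i$ is bounded, each $W_i$ has a positive real-analytic density on $\mathbb R$, and $g$ is a $C^2$ diffeomorphism. Any two equivalent models satisfy $\tilde S_{\pi(i)}=\varphi_i(S_i)$ for a permutation $\pi$ and scalar diffeomorphisms $\varphi_i$.*

The proof is in Appendix C.

**Remark.** Boundedness cannot be dropped. Let $Z_i=\log G_i$ and $W_i=-\log G_i'$, with independent standard exponentials $G_i,G_i'$. Then
$$Z_i=-\log(1+e^{-S_i})+\log(G_i+G_i'),$$
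and the last term is independent of $S_i$. The law of $Y$ given $S$ depends on one smooth function of $S$, so Proposition 1(a) applies for $d\ge3$.

## 5 The trade-off between tasks and samples

**Assumption 2.** The $Z_i$ are i.i.d. with a fixed bounded, symmetric, non-constant law. The noises are $W\sim\mathcal N(0,\sigma^2I_d)$, with $\sigma>0$ fixed, and $N\sim\mathcal N(0,I_k)$. The entries of $\Gamma$ are i.i.d. $\mathcal N(0,1/d)$. The number of tasks is $k=\lfloor d^\alpha\rfloor$, where $1/m<\alpha<1/(m-1)$ for an integer $m\ge2$.

The scale of $Z$ is free, so every fixed signal-to-noise ratio is covered. Centered binary latents are included.

For $\Theta\in\mathbb R^{k\times d}$, let $P_s^\Theta$ be the law of $\Theta Z+N$ given $S=s$. A *candidate* is a pair $(h,\Theta)$ with $h$ measurable, $h(S)\overset{d}{=}S$ and $\|\Theta\|_{\rm op}\le2$. Its representation is $\Phi=h\circ g^{-1}$, and it predicts the label law $P^\Theta_{\Phi(X)}$. The condition on $h$ is the i.i.d. constraint of IC-ERM, with the marginal law known.

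Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and define
$$\Delta(h,\Theta)=\mathbb E\,H^2\big(P_S^\Gamma,P^\Theta_{h(S)}\big),\qquad 
\mathrm{MCC}(h)=\max_\pi\frac1d\sum_j\big|\mathrm{corr}(S_{\pi(j)},h_j(S))\big|.$$
Thus $\Delta$ is the squared Hellinger distance between the true and the candidate laws of $(X,Y)$. MCC is the mean correlation coefficient, the score used by Ahuja et al.

**Theorem 3.** *Under Assumptions 1 and 2 there is $\delta_0>0$, and for each $\delta\in(0,1)$ there are $c,C>0$, all independent of $d$, such that the following hold with probability tending to one over $\Gamma$.*

(a) *Every candidate with $\mathrm{MCC}(h)\le1-\delta$ has $\Delta(h,\Theta)\ge c\min\{1,k^{m+1}/d^m\}$.*

(b) *Some candidate $(h,\Gamma)$ has $\mathrm{MCC}(h)\le1-\delta_0$ and $\Delta(h,\Gamma)\le Ck^{m+1}/d^m$.*

(c) *Some candidate $(h,\Gamma)$ has $\mathrm{MCC}(h)\le\delta$ and $\Delta(h,\Gamma)\le Ck^m/d^{m-1}$.*

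*In (b) and (c), $h$ can be taken to be a smooth diffeomorphism.*

**Corollary 4.** *With probability tending to one over $\Gamma$, and with new constants $c,C$, the following hold for $n$ i.i.d. samples.*

(i) *Let $\mathcal H$ be a finite set of candidates containing $(\mathrm{id},\Gamma)$. If $n\ge C\max\{1,d^m/k^{m+1}\}\log(|\mathcal H|/\beta)$, then with probability at least $1-\beta$ every minimizer of the empirical log loss has MCC above $1-\delta$.*

(ii) *There are two mixings such that no learner with $n\le cd^m/k^{m+1}$ attains MCC above $1-\delta_0/4$ with probability $2/3$ under both. This holds even if the learner knows $\Gamma$ and the two mixings.*

(iii) *If instead $k=d^{o(1)}$, then for every fixed $A$ the conclusion of (ii) holds for $n\le d^A$ and MCC above $0.8$.*

The resulting sample sizes are as follows. The exponent of $d$ jumps at each $\alpha=1/m$.

| Tasks $k=d^\alpha$ | Order of samples needed to reject the nearest entangled candidate |
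|---|---|
| $2/3\le\alpha<1$ | $1$ |
| $1/2<\alpha<2/3$ | $d^2/k^3$ |
| $1/3<\alpha<1/2$ | $d^3/k^4$ |
| $1/4<\alpha<1/3$ | $d^4/k^5$ |

**Why does order $m+1$ appear?** The $r$-th conditional cumulant tensor of the labels has $k^r$ entries, and its fluctuation has squared norm about $d(k/d)^r$. The tensors of order below $m$ have too few entries to constrain $d$ latents. The tensor of order $m$ has enough entries, but it sees each latent through a function that is not injective. An entangled representation can therefore match all orders up to $m$. It cannot also match order $m+1$. Appendix D gives the proof.

## 6 Conclusion

Once the latents are noisy, the number of tasks needed for identification falls to one. The number needed for identification from polynomially many samples falls to any fixed power of $d$, and no further. Theorem 3 takes the latent law as known and leaves out the boundary values $\alpha=1/m$. It is a statistical result and gives no efficient algorithm. We also have not shown that the rate in part (c) is optimal.

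## Appendix A. Proof of Proposition 1

**(a)** Choose an open set on which the density is smooth and positive and $F$ has constant rank. By the constant rank theorem, there are local coordinates in which $F$ does not depend on the last two. Let $p$ be the density in these coordinates, and let $\chi$ be a nonzero bump function supported in the chart. The field
$$V=(0,\dots,0,\partial_d\chi,-\partial_{d-1}\chi)/p$$
satisfies $\operatorname{div}(pV)=0$. Its flow therefore preserves both $F$ and the law of $S$. At some time the flow map $h$ is not the identity. It is the identity outside a compact set, and the only permuted componentwise map with that property is the identity.

**(b)** We act on the first five coordinates only. On $\mathbb R^5$ put
$$J_1=\sum u_i,\quad J_2=\sum u_i^2,\quad J_3=\sum u_i^p,\quad J_4=\prod(L^2-u_i^2).$$
Define a polynomial field $V$ by $\langle V,w\rangle=\det(\nabla J_1,\dots,\nabla J_4,w)$. It conserves each $J_l$, and it is divergence-free because $dJ_1\wedge\dots\wedge dJ_4$ is closed.

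Conservation of $J_2$ makes the flow complete, so the flow maps are analytic bijections with Jacobian determinant one. Conservation of $J_4$ keeps the open cube invariant, and conservation of $J_3$ preserves the density on it.

The functions $1,u,u^{p-1},u/(L^2-u^2)$ are linearly independent on $(-L,L)$. Hence the four gradients are independent at some point of the cube, and $V\ne0$ there. The orbit of this point is infinite, so some flow map is not a permutation. ∎

## Appendix B. Proof of Theorem 1: one task with Gaussian noise

**An identity between entire functions.** Absorb the task coefficients into $Z$, $W$ and $g$. This only rescales $S$, and it gives $Y=\sum_iZ_i+N$. Do the same in the second model. Put $x_i=S_i/\sigma_i^2$ and $y_j=\tilde S_j/\tilde\sigma_j^2$. Then $x$ and $y$ are related by a homeomorphism of $\mathbb R^d$.

Define
$$M_i(\theta)=\mathbb E\exp\big(\theta Z_i-Z_i^2/2\sigma_i^2\big).$$
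This function is entire, is positive on $\mathbb R$, and satisfies $|M_i(\theta)|\le e^{\sigma_i^2|\theta|^2/2}$. If it has no zeros, Hadamard's factorization theorem makes it the exponential of a polynomial of degree at most two. The law of $Z_i$ reweighted by $e^{-z^2/2\sigma_i^2}$ is then Gaussian, and so is the law of $Z_i$. Conversely, a Gaussian $Z_i$ gives no zeros.

By Bayes' rule,
$$F_x(t):=\mathbb E\big[e^{t\sum_iZ_i}\mid x\big]=\prod_i\frac{M_i(x_i+t)}{M_i(x_i)}.$$
Equivalence gives $\mathbb E[e^{tN}]F_x(t)=\mathbb E[e^{t\tilde N}]\tilde F_y(t)$ for imaginary $t$. This holds for every $x$, by continuity and full support. The noise factors are nonzero near $t=0$, so we can eliminate them using a fixed corresponding pair $(x^0,y^0)$. Analytic continuation gives
$$F_x(t)\,\tilde F_{y^0}(t)=\tilde F_y(t)\,F_{x^0}(t)\qquad(t\in\mathbb C).\tag{1}$$

**The non-Gaussian coordinates.** Let $A$ and $\tilde A$ index the non-Gaussian latents of the two models. Take $i\in A$ and a zero $\zeta$ of $M_i$, and put $t=\zeta-x_i$ in (1). The left side vanishes, while $F_{x^0}(t)\neq0$ for all but countably many values of $x_i$. By continuity,
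$$\prod_{j\in\tilde A}\tilde M_j(\zeta+y_j-x_i)=0\qquad\text{for every }x.$$
So at each point, $x_i=y_j-c$ for some $j\in\tilde A$ and some $c$ in a fixed set without accumulation points.

Regard $x_i$ as a continuous function of $y$. If $y'$ is close enough to $y$, any pair $(j,c)$ valid at $y'$ is also valid at $y$. Hence
$$|x_i(y')-x_i(y)|\le\max_{j\in\tilde A}|y_j'-y_j|.$$
Chaining along line segments extends this inequality to all $y,y'$.

Thus $x_A$ is a 1-Lipschitz function of $y_{\tilde A}$ in the maximum norm. The same argument with the models exchanged shows that $y_{\tilde A}$ is a 1-Lipschitz function of $x_A$. The two functions are mutually inverse, so they are surjective isometries. By the Mazur–Ulam theorem they are affine.

An affine function that agrees at every point with one of countably many affine functions equals one of them. Therefore $y_{\pi(i)}=x_i+c_i$ for a bijection $\pi:A\to\tilde A$. If $|A|=d$, we are done.

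**One Gaussian coordinate.** Relabel so that $A=\tilde A=\{1,\dots,d-1\}$ and $\pi$ is the identity. The derivatives of $\log M_d$ and $\log\tilde M_d$ are affine with positive slopes. The logarithmic derivative of (1) at $t=0$ therefore gives
$$y_d=\lambda x_d+u(x_A)$$
with $\lambda>0$ and $u$ continuous. Both $x_d$ and $y_d$ are Gaussian and independent of $x_A$. Taking conditional expectations given $x_A$ shows that $u$ is constant.

**The converse.** Suppose $Z_1$ and $Z_2$ are Gaussian. Shift and scale so that $S_{1:2}$ is standard Gaussian. The contribution of $Z_1,Z_2$ to the label is $\langle b,S_{1:2}\rangle+E$, where $b\ne0$ and $E\sim\mathcal N(0,v)$ is independent of $S$, with $v>0$.

Choose a planar rotation $O$ that is not a signed permutation and for which $Ob$ has no zero entry. Put $\rho=\|b\|^2/(\|b\|^2+v)$. For $j=1,2$ take $\tilde Z_j\sim\mathcal N(0,\rho)$ and $\tilde W_j\sim\mathcal N(0,1-\rho)$, with task coefficients $Ob/\rho$. Their contribution to the label is $\langle Ob,\tilde S_{1:2}\rangle$ plus independent centered Gaussian noise of variance $\|b\|^2(1-\rho)/\rho=v$.

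Leave everything else unchanged and set $\tilde g=g\circ(O^{-1}\oplus I)$. This model is equivalent to the first and has $\tilde S_{1:2}=OS_{1:2}$. ∎

## Appendix C. Proof of Theorem 2: one task with bounded latents

Absorb the task coefficients as before. Let $F_{i,s}(t)=\mathbb E[e^{tZ_i}\mid S_i=s]$, and let $c_i(s)$ be the sequence of cumulants of this conditional law. The function $F_{i,s}$ is entire of exponential type and depends continuously on $s$. Each entry of $c_i$ is real-analytic. Every conditional law has the same compact support as $Z_i$.

The derivation of (1) still applies. Taking logarithms near $t=0$ gives
$$\sum_lc_l(s_l)=\sum_j\tilde c_j(\tilde s_j)+\text{const}.$$
Regard $s$ as a function of $\tilde s$, and differentiate in $\tilde s_a$ and $\tilde s_b$ with $a\ne b$:
$$\sum_l\big(c_l''(s_l)\,\partial_as_l\,\partial_bs_l+c_l'(s_l)\,\partial_a\partial_bs_l\big)=0.\tag{2}$$

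Suppose $\partial_as_i\,\partial_bs_i\ne0$ at some point. Vary $s_i$ over a short interval $I$, keeping the other $s_l$ fixed. Then (2) is a first-order linear differential equation for $c_i'$. Its coefficient is a continuous scalar, and its forcing term lies in the span of $2d-2$ fixed sequences. Solving it shows that $c_i(I)$ spans a finite-dimensional space. Let $c_i(s^1),\dots,c_i(s^n)$ span that space, with each $s^l\in I$.

For $s\in I$, the meromorphic function $\partial_tF_{i,s}/F_{i,s}$ is then a linear combination of the corresponding functions at $s^1,\dots,s^n$. So the zeros of $F_{i,s}$ lie in one fixed discrete set. By the argument principle, their multiplicities do not depend on $s\in I$. Hadamard's theorem gives $F_{i,s}(t)=e^{\lambda(s)t}F_{i,s^1}(t)$ with $\lambda(s)$ real.

These conditional laws are thus translates with a common compact support, so they coincide. By analyticity, $c_i$ is constant on $\mathbb R$, and $Z_i$ is independent of $S_i$. This is impossible, because $Z_i$ is non-constant and the law of $z+W_i$ determines $z$.

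Hence each row of the invertible Jacobian $\partial s/\partial\tilde s$ has exactly one nonzero entry. Its position is locally constant, and therefore constant. ∎

## Appendix D. Proof of Theorem 3: the trade-off

Constants may depend on the law of $Z_1$, on $\sigma$, $\alpha$ and $\delta$, and on the tensor orders involved. They never depend on $d$, $k$ or the candidate. Tensors carry the Euclidean norm of their entries.

### D.1 Preliminaries

Let $a_i$ and $b_j$ be the columns of $\Gamma$ and $\Theta$. Let $\kappa_r(s)$ be the $r$-th cumulant of $Z_1$ given $S_1=s$. Put
$$T_r^\Gamma(s)=\sum_i\kappa_r(s_i)\,a_i^{\otimes r},\qquad v_r=d\,(k/d)^r,$$
and define $T_r^\Theta$ likewise. The two rates in the theorem are $v_{m+1}$ and $v_m$.

**Lemma 5.** *Each $\kappa_r$ is bounded, Lipschitz and real-analytic, and $\kappa_r(-s)=(-1)^r\kappa_r(s)$. For $r\ge2$ it is non-constant and tends to zero at $\pm\infty$. The map $(\kappa_m,\kappa_{m+1})$ is injective outside a countable set.*

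*Proof.* With $M$ as in Appendix B, we have $\kappa_r(s)=(\log M)^{(r)}(s/\sigma^2)$, so $\kappa_{r+1}=\sigma^2\kappa_r'$. Boundedness and symmetry of $Z_1$ give the first sentence.

As $s\to\pm\infty$, the conditional law tends to a point mass at an end of the support. So $\kappa_r\to0$ for $r\geq2$. Since $\kappa_2>0$, induction shows that none of these functions is constant.

The critical points of $\kappa_m$ cut the line into countably many intervals on which it is strictly monotone. Suppose uncountably many $s$ have a partner $s'\ne s$ with the same values of $\kappa_m$ and $\kappa_m'$. Then uncountably many such pairs lie in one product $J\times J'$ of distinct intervals. The analytic map $(\kappa_m|_{J'})^{-1}\circ\kappa_m$, defined on a subinterval of $J$, has derivative one at uncountably many points. It is therefore a nonzero translation. By analytic continuation $\kappa_m$ is periodic, a contradiction. ∎

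Put $u_i=\sqrt{d/k}\,a_i$. With probability tending to one,
$$\|\Gamma\|_{\rm op}\le2,\qquad\max_i\big|\|u_i\|-1\big|=o(1),\qquad\sup_{\|x\|=1}\sum_i\langle u_i,x\rangle^{2m}\le1+o(1).\tag{3}$$
The middle bound is chi-square concentration with a union bound. For the other two we use the Chevet–Gordon inequality (Gordon, 1985): a standard Gaussian $d\times k$ matrix $G$ satisfies
$$\mathbb E\|G\|_{2\to q}\le\sqrt k+\mathbb E\|\xi\|_q\qquad(q\ge2),$$
where $\xi\sim\mathcal N(0,I_d)$. This norm is a 1-Lipschitz function of $G$, so it concentrates. Take $q=2$ and $q=2m$, and note that $d^{1/(2m)}=o(\sqrt k)$. From now on we fix $\Gamma$ satisfying (3), with deterministic $o(1)$ terms.

### D.2 Comparing Hellinger distance with cumulants

**Lemma 6.** *If $\|\Gamma\|_{\rm op},\|\Theta\|_{\rm op}\le2$, then for each fixed $r$ and all $s,s'$,*
$$H^2(P_s^\Gamma,P_{s'}^\Theta)\ge c\min\{1,\|T_r^\Gamma(s)-T_r^\Theta(s')\|^2\}.$$

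*Proof.* We first show that under either law, every polynomial $f$ of degree at most $r$ satisfies
$$\mathbb Ef^2\le C\sum_{l=0}^r\|\mathbb E\nabla^lf\|^2.\tag{4}$$
Inequalities of this type appear in Adamczak and Wolff (2015). The $Z_i$ are conditionally independent and bounded. Apply the Efron–Stein inequality, using the Gaussian Poincaré inequality for $N$ and an exact Taylor expansion for each resampled $Z_i$. This gives
$$\operatorname{Var}f\le\mathbb E\|\nabla f\|^2+C\sum_{l=1}^r\sum_i\mathbb E\langle\nabla^lf,a_i^{\otimes l}\rangle^2.$$
For any tensor $U$ of order $l$,
$$\sum_i\langle U,a_i^{\otimes l}\rangle^2\le4^{l-1}\sum_i\|U(a_i,\cdot)\|^2\le4^l\|U\|^2.$$
Hence $\operatorname{Var}f\le C\sum_{l\ge1}\mathbb E\|\nabla^lf\|^2$. Induction on the degree, applied to the entries of $\nabla^lf$, proves (4).

Let $L$ and $\bar L$ be the moment generating functions of the two laws, and write $\mathbb E$ and $\bar{\mathbb E}$ for their expectations. Let $A_j(y)$ and $B_j$ be the $j$-th derivative tensors at $w=0$ of $e^{\langle w,y\rangle}/L(w)$ and $\bar L(w)/L(w)$. Then $A_0=B_0=1$, and for $j\ge1$ we have $\mathbb EA_j=0$ and $\bar{\mathbb E}A_j=B_j$.

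Let $b=\max_{1\le j\le r}\|B_j\|$, attained at $j$. If $b>0$, set $f=\langle B_j/b,A_j\rangle$, so that $\bar{\mathbb E}f-\mathbb Ef=b$. For $l\le j$, the tensor $\nabla^lf$ is $j!/(j-l)!$ times the contraction of $B_j/b$ with $A_{j-l}$. So (4) gives $\mathbb Ef^2+\bar{\mathbb E}f^2\le C(1+b^2)$. By Cauchy–Schwarz,
$$b^2\le2H^2\,(\mathbb Ef^2+\bar{\mathbb E}f^2).$$
Thus $H^2\ge c\min\{1,b^2\}$, which also holds if $b=0$.

Finally, $T_r^\Theta(s')-T_r^\Gamma(s)=\nabla^r\log(\bar L/L)(0)$. This is a fixed linear combination of symmetrized, nonempty tensor products of $B_1,\dots,B_r$. Its norm is at most $Cb$ when $b\le1$. ∎

**Lemma 7.** *For each $R$ there are $\eta,C>0$ with the following property. Suppose $\|\Gamma\|_{\rm op}\le2$, $\rho:=\max_i\|a_i\|\le\eta$, and $|\kappa_r(s_i)-\kappa_r(s_i')|\le\eta$ for all $i$ and all $r\le R$. Then*
$$H(P_s^\Gamma,P_{s'}^\Gamma)\le C\sum_{r=1}^R\|T_r^\Gamma(s)-T_r^\Gamma(s')\|+Cd\rho^{R+1}.$$

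*Proof.* We join the two laws by a path along which the first $R$ cumulants move linearly, and we bound its length.

*Step 1: smoothing.* Write $N=\frac14\Gamma G+\frac12N_0+N_1$, where $G,N_0,N_1$ are independent Gaussian vectors and $G,N_0$ are standard. This is possible because $\|\Gamma\|_{\rm op}\le2$. Deleting $N_1$ can only increase $H$. After multiplying by two, we must compare two laws of the form
$$\sum_i\xi_ia_i+N_0,\qquad \xi_i=2Z_i+G_i/2.$$
Let $\mu_i$ and $\mu_i'$ be the two conditional densities of $\xi_i$. They are at least some constant $c_0>0$ on $[-1,1]$. Their $r$-th cumulants differ by $\epsilon_{ir}=2^r(\kappa_r(s_i')-\kappa_r(s_i))$.

*Step 2: the path.* For $t\in[0,1]$ put
$$\nu_{i,t}=(1-t)\mu_i+t\mu_i'+q_{i,t}\mathbf 1_{[-1,1]}.$$
Here $q_{i,t}$ is the unique polynomial of degree at most $R$ for which $\nu_{i,t}$ has mass one and its first $R$ cumulants interpolate linearly between those of $\mu_i$ and $\mu_i'$.

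Moments are polynomials in the cumulants, and the cumulants are bounded. So the coefficients of $q_{i,t}$ are $O(\eta)$, have bounded derivatives in $t$, and vanish at $t=0,1$. For small $\eta$, $\nu_{i,t}$ is a probability density that is at least $c_0/2$ on $[-1,1]$. Let $p_t$ be the density of $\sum_i\xi_ia_i+N_0$ with independent $\xi_i\sim\nu_{i,t}$.

Write $\|e\|_p^2=\int e^2/p$. By Jensen's inequality, this norm does not increase when $e$ and $p$ are convolved with the same probability law. Also,
$$H(p_0,p_1)\le\tfrac12\int_0^1\|\partial_tp_t\|_{p_t}\,dt.$$

*Step 3: one coordinate.* Let $\phi$ be the standard Gaussian density on $\mathbb R^k$, and let $p_{i,t}$ be the density of $\xi_ia_i+N_0$. The lower bound on $\nu_{i,t}$, together with $\cosh\ge1$, gives $p_{i,t}\ge c\phi$. Define
$$e_{i,t}=\partial_tp_{i,t}-\sum_{r=1}^R\frac{\epsilon_{ir}}{r!}(-a_i\cdot\nabla)^rp_{i,t}.$$
Let $L_{i,t}$ be the moment generating function of $\nu_{i,t}$. The Laplace transform of $e_{i,t}$ is $e^{\|w\|^2/2}E(\langle a_i,w\rangle)$, where
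$$E(z)=\partial_tL_{i,t}(z)-L_{i,t}(z)\sum_{r=1}^R\epsilon_{ir}z^r/r!.$$

By the choice of path, $E(z)=O(z^{R+1})$ at zero. Moreover $E$ is entire with $|E(z)|\le Ce^{C|z|^2}$. Cauchy's estimate on the circle of radius $\sqrt n$ gives $E^{(n)}(0)^2/n!\le C^n$ for $n\ge1$. Expanding $e_{i,t}/\phi$ in Hermite polynomials in the direction $a_i$, we get, for small $\eta$,
$$\|e_{i,t}\|_{p_{i,t}}^2\le C\|e_{i,t}\|_\phi^2=C\sum_{n>R}\frac{E^{(n)}(0)^2}{n!}\|a_i\|^{2n}\le C\rho^{2R+2}.$$

*Step 4: all coordinates.* Put $D_r=2^r(T_r^\Gamma(s')-T_r^\Gamma(s))$. The product rule gives
$$\partial_tp_t=\sum_{r=1}^R\frac{(-1)^r}{r!}\langle D_r,\nabla^r\phi\rangle*\mathrm{Law}\Big(\sum_j\xi_ja_j\Big)+\sum_ie_{i,t}*\mathrm{Law}\Big(\sum_{j\ne i}\xi_ja_j\Big).$$
Hermite orthogonality gives $\|\langle D_r,\nabla^r\phi\rangle\|_\phi=\sqrt{r!}\,\|D_r\|$. Contraction under convolution now yields
$$\|\partial_tp_t\|_{p_t}\le\sum_r\|D_r\|+Cd\rho^{R+1}.$$
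Integrate over $t$. ∎

### D.3 Proof of part (a)

Write $S'=h(S)$. For $r\in\{m,m+1\}$, let $f_r$ be $\kappa_r$ centered and scaled so that $f_r(S_1)$ has mean zero and variance one. Put $w_j=\sqrt{d/k}\,b_j$ and
$$F_r=\sum_if_r(S_i)u_i^{\otimes r},\qquad F_r'=\sum_jf_r(S_j')w_j^{\otimes r}.$$

**Claim.** *Along any sequence of candidates with $d\to\infty$ and $\mathbb E\|F_r-F_r'\|^2=o(d)$ for both values of $r$, the MCC tends to one.*

To prove the claim, write $w_j=\|w_j\|x_j$ with $x_j$ a unit vector, and set
$$C^r_{ij}=\mathbb E f_r(S_i)f_r(S_j'),\qquad\beta_j^r=\sum_iC_{ij}^r\langle u_i,x_j\rangle^r.$$
Bessel's inequality gives $\sum_i(C_{ij}^r)^2\le1$. With (3), this gives $|\beta_j^r|\le1+o(1)$. Both $S$ and $S'$ have independent coordinates, so
$$\mathbb E\|F_r-F_r'\|^2=\sum_j\big(1+\|w_j\|^{2r}-2\|w_j\|^r\beta_j^r\big)+o(d)\ge\sum_j\big(1-(\beta_j^r)_+^2\big)+o(d).$$
Hence, outside a set of $o(d)$ indices $j$, we have $\beta_j^r\ge1-o(1)$ uniformly for both $r$.

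Fix such a $j$ and put $y_i=\langle u_i,x_j\rangle$. By Cauchy–Schwarz and (3),
$$1-o(1)\le\sum_iy_i^{2m+2}\le(1+o(1))\max_iy_i^2.$$
So there are an index $i=i(j)$ and a sign $\tau$ with $y_i=\tau+o(1)$. By (3) again, $\sum_{l\ne i}y_l^{2m}=o(1)$. It follows that $\beta_j^r=\tau^rC_{ij}^r+o(1)$ for both $r$. Since $\tau^rf_r(s)=f_r(\tau s)$,
$$\mathbb E\big(f_r(\tau S_i)-f_r(S_j')\big)^2=o(1)\qquad(r=m,m+1).$$

Both marginals of $(\tau S_i,S_j')$ equal the law of $S_1$, which has no atoms. The laws of these pairs are therefore tight, and by Lemma 5 every weak limit is supported on the diagonal. Uniform integrability gives $|\mathrm{corr}(S_i,S_j')|\to1$, uniformly over the retained $j$. The $S_j'$ are uncorrelated, so Bessel's inequality makes $j\mapsto i(j)$ injective. This proves the claim.

By the claim, there is $\varepsilon>0$ such that, for large $d$, every candidate with $\mathrm{MCC}\le1-\delta$ has $\mathbb E\|D\|^2\ge\varepsilon d$, where $D=F_r-F_r'$ for one of the two values of $r$. Then $\mathbb E\|F_r\|^2$ and $\mathbb E\|F_r'\|^2$ are both $O(\mathbb E\|D\|^2)$.

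Each of $F_r,F_r'$ is a sum of fixed tensors with independent, bounded, standardized coefficients. Expanding shows that its fourth moment is at most a constant times the square of its second moment. So $\mathbb E\|D\|^4\le C(\mathbb E\|D\|^2)^2$.

The tensor $V=T_r^\Gamma(S)-T_r^\Theta(S')$ is a deterministic tensor plus a fixed positive multiple of $(k/d)^{r/2}D$. Since $D$ is centered,
$$\mathbb E\|V\|^2\ge cv_r\ge cv_{m+1},\qquad\mathbb E\|V\|^4\le C(\mathbb E\|V\|^2)^2.$$
By the Paley–Zygmund inequality, $\|V\|^2\ge cv_{m+1}$ with probability at least $c$. Lemma 6 now gives (a). ∎

### D.4 Proof of parts (b) and (c)

We first construct a random $S'$ with the law of $S$, and at the end we replace it by a function of $S$. The definitions of $\Delta$ and MCC make sense for any such coupling $(S,S')$.

**A resampling step.** Fix $R$ with $(1-\alpha)(R-m)\ge1$. By (3), the remainder in Lemma 7 satisfies $(d\rho^{R+1})^2\le Cv_{m+1}$. Take $\eta$ from that lemma. Call a measurable map $\psi$ on $\mathbb R$ *fine* if $\psi(s)=\psi(s')$ implies $|\kappa_r(s)-\kappa_r(s')|\le\eta$ for all $r\le R$.

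Let $Q$ list the entries of $T_1^\Gamma(S),\dots,T_{m-1}^\Gamma(S)$, rounded down to multiples of $d^{-2m}$. There are $O(k^{m-1})$ entries, each of size $O(d)$. The entropy of $Q$ is therefore $O(k^{m-1}\log d)=o(d)$.

Given a fine $\psi$, put $\Psi=(\psi(S_i))_{i\le d}$, and draw $S'$ afresh from the conditional law of $S$ given $(\Psi,Q)$. Then $S'\overset d=S$, and $S'$ has the same values of $\Psi$ and $Q$ as $S$.

For $r<m$, rounding gives
$$\|T_r^\Gamma(S)-T_r^\Gamma(S')\|^2\le k^{m-1}d^{-4m}\le v_{m+1}.$$
For every $r\le R$, independence of the coordinates within each of $S$ and $S'$ gives
$$\mathbb E\|T_r^\Gamma(S)-T_r^\Gamma(S')\|^2\le4\operatorname{Var}(\kappa_r(S_1))\sum_i\|a_i\|^{2r}\le Cv_r.$$
If $\psi$ determines $\kappa_m$, the difference at order $m$ is zero. Lemma 7 therefore yields
$$\mathbb EH^2(P_S^\Gamma,P_{S'}^\Gamma)\le\begin{cases}Cv_m&\text{for every fine }\psi,\\ Cv_{m+1}&\text{if }\psi\text{ also determines }\kappa_m.\end{cases}\tag{5}$$

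**Conditioning on $Q$ has little effect on a typical coordinate.** Let $\Pi_\psi$ be conditional expectation given $(\Psi,Q)$. It is the Markov operator of the resampling step. Let $K_\psi$ be the scalar operator defined by $(K_\psi f)(S_1)=\mathbb E[f(S_1)\mid\psi(S_1)]$. For every fixed square-integrable $f$,
$$\frac1d\sum_i\big\|\Pi_\psi[f(S_i)]-(K_\psi f)(S_i)\big\|_2^2\to0.\tag{6}$$
For bounded $f$, Pinsker's inequality bounds the $i$-th term by $2\|f\|_\infty^2I(S_i;Q\mid\Psi)$. The $S_i$ are independent given $\Psi$. So these mutual informations sum to at most the entropy of $Q$, which is $o(d)$. The general case follows by truncation, since both operators are contractions.

Let $\iota(s)=s$, with norms taken under the law of $S_1$. For any coupling, Cauchy–Schwarz gives
$$\mathrm{MCC}\le\frac1d\sum_j\frac{\|\mathbb E[S_j'\mid S]\|_2}{\|\iota\|_2}.\tag{7}$$

**The coupling for (b).** By Lemma 5, $\kappa_m$ has a strict local extremum. Choose a short interval $I$ around it, with equal values of $\kappa_m$ at its ends and no other critical point. Put $\psi(s)=(0,\kappa_m(s))$ on $I$ and $\psi(s)=(1,s)$ elsewhere. This map determines $\kappa_m$, and it is fine when $I$ is short enough.

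Almost every value of $\psi$ on $I$ has two preimages. Both have positive conditional probability, because $S_1$ has a positive density. Hence $\|K_\psi\iota\|_2=(1-2\delta_0)\|\iota\|_2$ for some $\delta_0>0$. By (5)–(7), one resampling step gives $\Delta\le Cv_{m+1}$ and $\mathrm{MCC}\le1-2\delta_0+o(1)$.

**The coupling for (c).** The $\kappa_r$ are Lipschitz. So $\psi_1(s)=\lfloor s/\ell\rfloor$ and $\psi_2(s)=\lfloor s/\ell+1/2\rfloor$ are fine for a small fixed $\ell$. Their cells overlap, so only constants are fixed by both projections $K_{\psi_1}$ and $K_{\psi_2}$.

Von Neumann's theorem states that alternating orthogonal projections converge strongly to the projection onto the intersection of their ranges. Since $\mathbb ES_1=0$, there is a fixed $J$ with
$$\|(K_{\psi_1}K_{\psi_2})^J\iota\|_2\le\tfrac\delta2\|\iota\|_2.$$
Obtain $S'$ from $S$ by $2J$ resampling steps, alternating between $\psi_1$ and $\psi_2$. Then $\mathbb E[S_j'\mid S]=(\Pi_{\psi_1}\Pi_{\psi_2})^JS_j$. Apply (6) a total of $2J$ times, using that each $\Pi_\psi$ is a contraction. Then (7) gives $\mathrm{MCC}\le\delta/2+o(1)$. The triangle inequality and (5) give $\Delta\le CJ^2v_m$.

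**From couplings to diffeomorphisms.** We use the following result of Brenier and Gangbo (2003). For $d\ge2$, every coupling of the uniform law on $[0,1]^d$ with itself is a weak limit of laws of $(U,h_n(U))$. Here $U$ is uniform, and each $h_n$ is a smooth volume-preserving diffeomorphism of the cube.

The distribution function of $S_1$ is a smooth diffeomorphism from $\mathbb R$ onto $(0,1)$. Applying it coordinatewise transfers the result to the law of $S$.

For fixed $d$, both $\Delta$ and MCC are weakly continuous on the set of couplings. Indeed, $H^2(P_s^\Gamma,P_{s'}^\Gamma)$ is bounded and continuous in $(s,s')$, and the products $S_iS_j'$ are uniformly integrable. A sufficiently close approximation of each coupling proves (b) and (c). ∎

### D.5 Proof of Corollary 4

**(i)** Apply Markov's inequality to the square root of the likelihood ratio. A given candidate has likelihood at least that of the truth with probability at most $(1-\Delta/2)^n$. Now use Theorem 3(a) and a union bound.

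**(ii)** Take $h$ from Theorem 3(b), and use the mixings $g$ and $g\circ h^{-1}$. Both models satisfy Assumptions 1 and 2. The total variation distance between their $n$-sample laws is at most $\sqrt{n\Delta}$, which is below $1/3$ for small $c$.

The quantity $\sqrt{2-2\,\mathrm{MCC}}$ is the root-mean-square distance between standardized representations, minimized over signed permutations. It therefore satisfies the triangle inequality. So no representation has MCC above $1-\delta_0/4$ with both $S$ and $h(S)$. A learner that succeeded with probability $2/3$ under both models would force the total variation distance to be at least $1/3$.

**(iii)** Choose an integer $m>A+3$ and $\alpha\in(1/m,1/(m-1))$. Append independent Gaussian rows to $\Gamma$ until it has $\lfloor d^\alpha\rfloor$ rows. Theorem 3(c) gives an $h$ with $\mathrm{MCC}(h)\le0.2$ and $\Delta\le Cv_m\le Cd^{3-m}$. Deleting the added labels cannot increase $\Delta$, so $n\Delta\to0$. The argument for (ii), with $0.8$ in place of $\delta_0$, completes the proof. ∎
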